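# Partial Identification of Causal Interaction Explainability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal ANOVA measures the share of outcome variance that is due to interactions within individuals. Its regression formula assumes that all individuals have the same treatment effects. We drop this assumption and ask how much interaction an experiment can still certify. The general problem is NP-hard, but we solve it to leading order in two regimes: when residual distributions vary little across treatments, and when small interactions accompany heterogeneous lower-order effects of arbitrary size. In both, the answer is governed by a chromatic number. If $\kappa$ colors are needed to color the factors so that no interaction of interest is monochromatic, the sharp lower bound is an explicit quadratic form in contrasts of the first $\kappa-1$ conditional moments. For a single interaction, the regression formula remains exactly sharp in a neighborhood of the additive-noise model, and the sharp and weak nulls of no interaction cannot be distinguished there. We also give a bound that is valid outside both regimes, a confidence interval that allows degenerate nulls, and a global factor-four characterization for binary outcomes.

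## 1 INTRODUCTION

*"Individuals vary, but percentages remain constant." — Arthur Conan Doyle.* An experiment reveals the distribution of the outcome under each combination of treatments. Whether two drugs, two genes or two attributes of a job applicant interact is a question about one individual under several combinations, of which only one is observed.

Causal ANOVA (Gao and Zhao, 2024) quantifies such interactions by their explainability. Zhang and Gao (2025) develop its estimation under the model $Y(\boldsymbol w)=\mu(\boldsymbol w)+E_Y$, in which every individual responds to treatment in the same way. They leave open the identified set without this model. Their randomization test covers the null that a factor has no effect, but not the null that factors do not interact.

For total explainability, the sharp lower bound is attained by the comonotone coupling, under which each individual keeps the same rank across treatments (Lei et al., 2026). Every difference between outcome distributions then counts as evidence of an effect. Interactions behave differently, because heterogeneous main effects can imitate them. We determine which features of the data they cannot imitate.

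**Contributions.**

- We derive a closed form for the sharp lower bound on the explainability of any collection of interactions, uniformly near the additive-noise model (Theorem 1). The regression function is arbitrary and the factors may be continuous. In this neighborhood, finitely many conditional moments decide exactly whether the data are compatible with no individual interaction.
- We show that the same moments determine the bound when lower-order effects are strongly heterogeneous and interactions are small (Theorem 2). The identified part of an interaction is its projection on an explicit polynomial space.
- For finite designs, we turn the formula into a bound and a confidence interval whose validity requires neither regime (Section 4).

**Organization.** Section 2 states the problem and reviews related work. Section 3 contains the identification results, and Section 4 treats inference. Section 5 considers Gaussian and binary outcomes. All omitted proofs are in the appendix.

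**Notation.** Let $\boldsymbol W=(W_1,\dots,W_K)$ be nonconstant factors in standard Borel spaces, with joint law $\pi$, and let $[K]=\{1,\dots,K\}$. For functions of $\boldsymbol w$, $\|\cdot\|_p$ is the $L_p(\pi)$ norm, $\|\cdot\|=\|\cdot\|_2$, and null sets are ignored. The operator $\mathbb E_k$ integrates out $w_k$. The ANOVA projection on $B\subseteq[K]$ is
$$\Pi_B=\prod_{k\in B}(\mathrm{Id}-\mathbb E_k)\prod_{k\notin B}\mathbb E_k .$$
The *kernel* $P=(P_{\boldsymbol w})$ collects the conditional laws of the outcome $Y$, with quantile functions $Q_{\boldsymbol w}$. We write $\mu(\boldsymbol w)=\mathbb E[Y\mid\boldsymbol W=\boldsymbol w]$ and $e=Y-\mu(\boldsymbol W)$, and $P^\circ$ for the kernel of $e$. A measure and its density share one symbol. Throughout, $0<\mathsf{Var}(Y)<\infty$.

## 2 PROBLEM FORMULATION

### 2.1 Causal ANOVA

Each unit has a response surface $Y(\cdot)$, a jointly measurable random function, and we observe $Y=Y(\boldsymbol W)$.

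**Assumption 2.1 (Independent treatments).** $W_1,\dots,W_K$ and $Y(\cdot)$ are mutually independent.

We keep this assumption throughout. Fix sets $S_1,\dots,S_J\subseteq[K]$, each of size at least two, and consider the clause $\mathcal C=\vee_j\wedge_{k\in S_j}W_k$. It refers to the variation in which at least one of these interactions takes part. Call a set *free* if it contains no $S_j$.

**Definition 1 (Chromatic number).** For $B\subseteq[K]$, let $\kappa(B)\ge1$ be the least number of free sets that cover $B$. Put
$$r=\kappa([K])-1,\qquad H_m=\sum_{B:\ \kappa(B)>m}\Pi_B,\qquad \mathcal V=\ker H_1 .$$

The orthogonal projections $H_m$ decrease in $m$ and vanish for $m>r$. The space $\mathcal V$ consists of the surfaces that have none of the listed interactions.

| Interactions in $\mathcal C$ | $\kappa(B)$ for $B\ne\emptyset$ | $r$ |
|---|---|---|
| One interaction, of any order | 1 or 2 | 1 |
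| The pairs given by the edges of a graph $G$ | chromatic number of $G[B]$ | $\chi(G)-1$ |
| All those among more than $d$ factors | $\lceil \lvert B\rvert/d\rceil$ | $\lceil K/d\rceil-1$ |

**Definition 2 (Interaction explainability).** $\xi(\mathcal C)=\mathbb E\|H_1Y(\cdot)\|^2/\mathsf{Var}(Y)$.

This is the measure of Gao and Zhao (2024). For one pair of factors it equals $\mathbb E[I^2]/\{4\mathsf{Var}(Y)\}$, where $I$ is the individual difference in differences obtained by redrawing the two factors, as in Zhang and Gao (2025).

### 2.2 Partial identification and optimal transport

A *coupling* of $P$ is a response surface with $Y(\boldsymbol w)\sim P_{\boldsymbol w}$ for every $\boldsymbol w$. Mixtures of couplings are couplings, so the identified set of $\xi(\mathcal C)$ is an interval. Write its endpoints as $L(P)/\mathsf{Var}(Y)$ and $U(P)/\mathsf{Var}(Y)$, so that
$$L(P)=\inf\{\mathbb E\|H_1Y(\cdot)\|^2:\ Y(\cdot)\text{ is a coupling of }P\}.$$

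**Proposition 1.**

1. $L(P)=\|H_1\mu\|^2+L(P^\circ)$ and $U(P)\le\|H_1\mu\|^2+\mathbb E[e^2]$.
2. If the levels of each factor in $S_1$ can be split into $q$ equally likely groups, then $U(P)\ge\|H_1\mu\|^2+(1-|S_1|/q)\,\mathbb E[e^2]$.
3. Deciding whether $L(P)=0$ is NP-hard, even for two uniform factors with finitely many levels and outcomes in $\{-1,0,1\}$.

With many levels, therefore, the data cannot exclude that almost all residual variance is interaction. The informative endpoint is $L$. Its first term, $\|H_1\mu\|^2$, is the numerator of the regression formula of Zhang and Gao (2025). Our subject is the second term.

The closest earlier work is Gao, Ge and Qian (2024). For finitely many treatments they express such bounds as multi-marginal transport problems, solve them numerically and give plug-in rates. For a single contrast they also obtain the decomposition in part 1, and note that the second term vanishes under joint mixability. Criteria for joint mixability are known for special shapes, such as monotone densities (Wang and Wang, 2016). These concern one linear constraint on the surface, whereas membership of $\mathcal V$ generally imposes many overlapping constraints.

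Polynomial restrictions on conditional moments are familiar in random coefficient models (Beran and Hall, 1992; Hermann and Holzmann, 2021). In tomography they are the range conditions of Helgason (1965) and Ludwig (1966); see Petersen, Smith and Solmon (1979) for finitely many projections. Those range theorems concern signed functions. Here the population must be a probability distribution, and we need the exact cost of violating the restrictions.

## 3 IDENTIFICATION

### 3.1 A moment inequality

If $a\in\mathcal V$, every term in the expansion of $a^m$ depends on a union of $m$ free sets, so $H_ma^m=0$. This suggests the test functions
$$\mathcal N=\Big\{\phi(\boldsymbol w,y)=\sum_{m=1}^r g_m(\boldsymbol w)y^m:\ g_m\text{ bounded},\ H_mg_m=g_m\Big\}.$$
Write $\phi'=\partial_y\phi$ and $g_\phi=\sum_m|g_m|$.

**Proposition 2.** Suppose $\int y^{4r}dP_{\boldsymbol w}\le b^{4r}$ for every $\boldsymbol w$, and let $C_b=r^2\{1+(1+3^K)b\}^r$. For every $\phi\in\mathcal N$,
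$$|\mathbb E\,\phi(\boldsymbol W,Y)|\le\{\mathbb E\,\phi'(\boldsymbol W,Y)^2\}^{1/2}L(P)^{1/2}+C_b\|g_\phi\|_4\,L(P)^{3/4}.\tag{1}$$

The next two theorems show that, to leading order in their regimes, (1) exhausts the information in the data.

### 3.2 Sharp bound near the additive-noise model

Let $\nu$ be a log-concave probability density with mean zero. Let $p_0=1,p_1,\dots$ be its orthonormal polynomials, and put $h_m(y)=\int_0^yp_{m-1}$. Define
$$t_m(\boldsymbol w)=\mathbb E[h_m(e)\mid\boldsymbol W=\boldsymbol w],\qquad M=\sum_{m=2}^r\|H_mt_m\|^2=\sum_{B\subseteq[K]}\ \sum_{2\le m<\kappa(B)}\|\Pi_Bt_m\|^2.\tag{2}$$
Thus $M$ is a sum of ordinary ANOVA variances, computed for polynomial transformations of the residual.

Suppose the conditional density of $e$ is $\{1+f(\boldsymbol w,y)\}\nu(y)$. The additive-noise model corresponds to $f=0$. We measure departures from it by
$$\|f\|_\otimes=\inf\Big\{\sum_i\|f_i\|_\infty:\ f(\boldsymbol w,y)=\sum_if_i(y)\prod_{k=1}^Kg_{ik}(w_k),\ |g_{ik}|\le1\Big\},$$
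where the sums are countable. In a design with $N$ cells, $\|f\|_\infty\le\|f\|_\otimes\le N\|f\|_\infty$. For continuous factors, an absolutely convergent Fourier expansion in $\boldsymbol w$ gives a representation.

**Theorem 1.** For every $\eta\in(0,1)$ there is $c=c(\nu,K,\eta)>0$ such that, whenever $\|f\|_\otimes<c$,
$$\|H_1\mu\|^2+(1-\eta)M\ \le\ L(P)\ \le\ \|H_1\mu\|^2+(1+\eta)M.\tag{3}$$
If $M=0$, the infimum defining $L(P)$ is attained. The constant does not depend on $\mu$, the clause, or the distributions of the factors.

The error in (3) is multiplicative, however small $M$ is relative to $f$. This gives an exact description of the testable implications of no interaction.

**Corollary 1.** Suppose $\|f\|_\otimes<c(\nu,K,1/2)$.

1. Some coupling of $P$ has $\xi(\mathcal C)=0$ if and only if $H_1\mu=0$ and $H_m\mathbb E[e^m\mid\boldsymbol W]=0$ for $2\le m\le r$. At such a $P$, every level-$\alpha$ test of $\xi(\mathcal C)=0$ rejects with probability at most $\alpha$, for every sample size.
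2. If $r=1$, the regression formula $\|H_1\mu\|^2/\mathsf{Var}(Y)$ is exactly the sharp lower bound.
3. For each $2\le m\le r$ there are kernels with $\mu=0$ and $\|f\|_\otimes$ arbitrarily small, whose first $m-1$ conditional moments are constant and for which $L(P)>0$.

For pairwise interactions, the regression formula is therefore sharp throughout a neighborhood of the additive-noise model if and only if the graph of the pairs is bipartite. In that case Fisher's null, that no individual has an interaction, is locally indistinguishable from the null that the means have none. This differs from total explainability, where Fisher's null forces equality of entire distributions.

**Remark 1.** The sup norm cannot replace $\|\cdot\|_\otimes$ with a constant independent of the design. Take two uniform factors with $q$ levels, where $q$ is a power of two. The Kronecker product of a Hadamard matrix with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ gives a $q\times q$ sign matrix $G$ with zero row and column sums and operator norm $\sqrt{2q}$. We can arrange $\mathbb E[e^2\mid\boldsymbol w]=\sigma^2\{1+tG(\boldsymbol w)\}$ with $\|f\|_\infty=O(t)$. If $e(\boldsymbol w)=a_1(w_1)+a_2(w_2)$ for random functions $a_1,a_2$, normalized so that $\mathbb E_2a_2=0$, then
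$$t\sigma^2=2\,\mathbb E[G(\boldsymbol W)a_1(W_1)a_2(W_2)]\le\sqrt{2/q}\,\sigma^2 .$$
So $t>\sqrt{2/q}$ forces an interaction, although $M=0$.

### 3.3 Sharp bound under heterogeneous effects

Interactions are often small even when main effects differ widely between individuals. Let $P^\varepsilon$ be the kernel of
$$Y^\varepsilon(\boldsymbol w)=\mu(\boldsymbol w)+A(\boldsymbol w)+\varepsilon R(\boldsymbol w).$$
Here $A$ and $R$ are arbitrarily dependent random surfaces with mean zero at every $\boldsymbol w$. We assume that $A\in\mathcal V$ almost surely, $\sup_{\boldsymbol w}\mathbb E[A(\boldsymbol w)^{4r}]<\infty$ and $\mathbb E\|R\|^2<\infty$. Call a density *regular* if it is continuous and positive on a connected open set of probability one.

**Theorem 2.** Assume one of the following.

- (C1) (Heterogeneous effects) The factors have finitely many levels, and $A$ has a regular density on the vector space $\mathcal V$.
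- (C2) (Additive noise) The factors are arbitrary, and $A(\boldsymbol w)=E_Y$, where $E_Y$ has a regular density $\nu$ on $\mathbb R$.

Let $\mathcal T$ be the closed linear span of the random variables $g(\boldsymbol W)A(\boldsymbol W)^{m-1}$ with $1\le m\le r$, $g$ bounded and $H_mg=g$. Let $R_{\mathcal T}$ be the $L_2$ projection of $R(\boldsymbol W)$ on $\mathcal T$. Then, as $\varepsilon\downarrow0$,
$$L(P^\varepsilon)=\|H_1\mu\|^2+\varepsilon^2\,\mathbb E[R_{\mathcal T}^2]+o(\varepsilon^2).\tag{4}$$

Under (C1), the outcome distributions may differ greatly across cells. When $r=1$ we have $R_{\mathcal T}=0$. The interaction variance $\varepsilon^2\mathbb E\|H_1R\|^2$ is then undetectable to leading order, whatever the dependence between $R$ and $A$.

**Remark 2.** Under (C2) with log-concave $\nu$, put $q_m(\boldsymbol w)=\mathbb E[R(\boldsymbol w)p_{m-1}(E_Y)]$. Since $\nu$ has exponential tails, its polynomials are complete in $L_2(\nu)$. Theorem 2 and Lemma 2 in the appendix give the following coefficients of $\varepsilon^2$.

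| Quantity | Coefficient of $\varepsilon^2$ |
|---|---|
| Regression formula | $0$ |
| Sharp lower bound | $\sum_{m\ge2}\lVert H_mq_m\rVert^2$ |
| Comonotone coupling | $\sum_{m\ge2}\lVert H_1q_m\rVert^2$ |

Assuming comonotonicity is thus conservative for total explainability, but it can create interactions that the data do not require.

## 4 INFERENCE

Fix finite sets of factor levels. Let $\mathcal P$ be the class of laws with independent factors, positive cell probabilities, conditional outcome densities and $\mathbb E[Y^{8r}]<\infty$.

### 4.1 A bound valid outside both regimes

With $b^{4r}=\max_{\boldsymbol w}\mathbb E[e^{4r}\mid\boldsymbol w]$ and suprema taken over nonzero $\phi\in\mathcal N$, define
$$M_*=\sup_\phi\frac{\{\mathbb E\,\phi(\boldsymbol W,e)\}^2}{\mathbb E\,\phi'(\boldsymbol W,e)^2},\qquad C_*=\sup_\phi\frac{C_b\|g_\phi\|_4}{\{\mathbb E\,\phi'(\boldsymbol W,e)^2\}^{1/2}},\qquad \ell=\|H_1\mu\|^2+\frac{M_*}{(1+C_*M_*^{1/4})^2}.$$
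In a basis $(\phi_i)$ of $\mathcal N$, we have $M_*=z^\top\Sigma^{-1}z$ with $z_i=\mathbb E\,\phi_i$ and $\Sigma_{ij}=\mathbb E[\phi_i'\phi_j']$. No transport problem needs to be solved.

**Proposition 3.** Every law in $\mathcal P$ satisfies $\ell\le L(P)$. In the setting of Theorem 1, $L(P)-\ell=o(M)$ as $\|f\|_\otimes\to0$. In the setting of Theorem 2, if $R$ has $4r$ finite moments, then $L(P^\varepsilon)-\ell=o(\varepsilon^2)$.

### 4.2 Confidence interval allowing degenerate nulls

Let $\vartheta$ be the vector of the moments $\mathbb E[\mathbf 1\{\boldsymbol W=\boldsymbol w\}Y^j]$, $0\le j\le4r$. Given $n$ i.i.d. observations, we use the standard projection method.

1. Form a box $\mathcal B_n$ from Wald intervals for the coordinates of $\vartheta$, with Bonferroni correction at level $\alpha$.
2. Over the laws in $\mathcal P$ whose moments lie in $\mathcal B_n$, let $\widehat\xi_-$ be the infimum of $\ell/\mathsf{Var}(Y)$ and $\widehat\xi_+$ the supremum of $(\|H_1\mu\|^2+\mathbb E[e^2])/\mathsf{Var}(Y)$. Output $[\widehat\xi_-,\widehat\xi_+]$, or $[0,1]$ if there is no such law.

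**Proposition 4.** On the event $\vartheta\in\mathcal B_n$, the output contains the whole identified set. Its asymptotic coverage is therefore at least $1-\alpha$, uniformly over any class on which the Wald intervals are uniformly valid. At each fixed law and on the same event, $\ell/\mathsf{Var}(Y)-\widehat\xi_-=O_{\mathbb P}(\sqrt{\ell/n})$.

Coverage depends only on the sample moments, so it is unaffected by whether the explainability is zero or close to zero.

## 5 EXAMPLES

**Variance heterogeneity.** Take three uniform factors in $\{-1,1\}$ and let $\mathcal C$ list all three pairs, so that $r=2$. Suppose $Y\mid\boldsymbol W\sim N(0,\{1+\varepsilon s(\boldsymbol W)\}^2)$. For both $s=w_1w_2$ and $s=w_1w_2w_3$, the regression formula gives zero and the comonotone coupling gives interaction variance $\varepsilon^2$.

In the first case $L=0$, since the additive surface $(1-\varepsilon)Z_0+\sqrt\varepsilon(w_1+w_2)Z_1$, with independent standard normal $Z_0,Z_1$, reproduces the data. In the second, (4) gives $L=\varepsilon^2+o(\varepsilon^2)$. Here a three-way interaction in the variance certifies an individual interaction, and a two-way interaction does not.

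**Binary outcomes.** The application in Zhang and Gao (2025) concerns binary choices. A binary outcome satisfies the additive-noise model only if it is unaffected by treatment or determined by it. Theorems 1 and 2 do not apply, but a global result is available. Let $\psi$ be the piecewise linear function equal to $x^2$ at the integers, so that $\psi(x)=|x|$ on $[-1,1]$.

**Proposition 5.** Let $Y\in\{0,1\}$ and $\mathcal C=W_k\wedge W_l$. Let $I_\mu$ be the difference in differences of $\mu$ obtained by redrawing $W_k$ and $W_l$. For arbitrary factor distributions,
$$\tfrac14\,\mathbb E\,\psi(I_\mu)\le L(P)\le\mathbb E\,\psi(I_\mu).$$

The regression formula has numerator $\mathbb E[I_\mu^2]/4$. It therefore understates the interaction in every compatible population by a factor of at least $1/\|I_\mu\|_\infty$.

## 6 DISCUSSION

In both regimes studied here, the $B$-component of the $m$th conditional moment carries leading-order evidence of individual interaction exactly when $m<\kappa(B)$. For continuous outcomes and a single interaction, this gives the estimand of Zhang and Gao (2025) an interpretation as a sharp lower bound without constant effects. For additivity among three or more factors, higher moments add information, and the theorems say how much.

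Our sharpness results for continuous outcomes are local. Proposition 1 rules out an efficiently computable exact answer for all kernels unless P = NP, and Remark 1 shows that further inequality constraints appear when factors have many levels. Three problems remain open: efficient estimation of (2) with continuous factors, sharp bounds when $K$ grows, and the extension to causally dependent factors.

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* 20, 1970–1984.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Gao, Z., Ge, S. and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

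Gao, Z. and Zhao, Q. (2024). Counterfactual explainability and analysis of variance. arXiv:2411.01625.

Helgason, S. (1965). The Radon transform on Euclidean spaces, compact two-point homogeneous spaces and Grassmann manifolds. *Acta Math.* 113, 153–180.

Hermann, P. and Holzmann, H. (2021). Bounded support in linear random coefficient models: identification and variable selection. arXiv:2107.03245.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lei, H., Shi, J., Cao, H. and Zhao, Q. (2026). Heritability: a counterfactual perspective. arXiv:2605.24123.

Ludwig, D. (1966). The Radon transform on Euclidean space. *Comm. Pure Appl. Math.* 19, 49–81.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 333–354.

Petersen, B. E., Smith, K. T. and Solmon, D. C. (1979). Sums of plane waves, and the range of the Radon transform. *Math. Ann.* 243, 153–161.

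Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 1489–1501.

Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. *Math. Program.* 50, 395–414.

Wang, B. and Wang, R. (2016). Joint mixability. *Math. Oper. Res.* 41, 808–826.

Zhang, W. and Gao, Z. (2025). Estimation and inference for causal explainability. arXiv:2512.20219.

---

# Appendix for "Partial Identification of Causal Interaction Explainability"

**Organization.** Section A gives two facts about quantiles and then constructs populations without interactions. Section B proves the results of the main text. The constant $C$ may change from line to line.

## A Additional lemmas

For kernels $P,\widetilde P$, let $d(P,\widetilde P)^2=\int\!\int_0^1(Q_{\boldsymbol w}-\widetilde Q_{\boldsymbol w})^2\,du\,d\pi$. This is the average squared 2-Wasserstein distance.

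**Lemma 1.** $|L(P)^{1/2}-L(\widetilde P)^{1/2}|\le d(P,\widetilde P)$.

*Proof.* Take a coupling $Y(\cdot)$ of $P$. The probability integral transform, randomized at atoms by one independent uniform variable, gives uniform variables $T(\boldsymbol w)$ with $Y(\boldsymbol w)=Q_{\boldsymbol w}(T(\boldsymbol w))$. Then $\widetilde Y(\boldsymbol w)=\widetilde Q_{\boldsymbol w}(T(\boldsymbol w))$ is a coupling of $\widetilde P$, and $\mathbb E\|Y-\widetilde Y\|^2=d^2$. Since $H_1$ is a contraction, the claim follows from the triangle inequality and symmetry. ∎

**Lemma 2.** Let $X,R$ be square-integrable real random variables, where $X$ has a density. Let $Q^\varepsilon$ be the quantile function of $X+\varepsilon R$, and let $v(y)=\mathbb E[R\mid X=y]$. Then $(Q^\varepsilon-Q^0)/\varepsilon\to v(Q^0)$ in $L_2(0,1)$ as $\varepsilon\downarrow0$.

*Proof.* Both sides are 1-Lipschitz in $R\in L_2$, so we may assume that $R$ takes finitely many values $x_i$. Let $\rho_i$ be the density of $\mathbb P(X\in\cdot\,,R=x_i)$. For almost every $u$, each function $\mathbb P(X\le\cdot\,,R=x_i)$ has derivative $\rho_i(y)$ at $y=Q^0(u)$, and $\sum_i\rho_i(y)>0$. For such $u$ and fixed $t$,
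$$\mathbb P(X+\varepsilon R\le y+\varepsilon t)=u+\varepsilon\{t-v(y)\}\sum_i\rho_i(y)+o(\varepsilon).$$
Taking $t$ on either side of $v(y)$ gives pointwise convergence. The difference quotients are bounded by $\max_i|x_i|$, so dominated convergence applies. ∎

For $m\ge1$, define the measures
$$D_{y,h}=\sum_{j=0}^m(-1)^j\binom mj\delta_{y+jh},\qquad D^+_{y,h}=\sum_{j=0}^m\binom mj\delta_{y+jh}.$$
The next lemma writes a perturbation with $m$ vanishing moments as a mixture of $m$th differences, using only mass that $\nu$ can supply.

**Lemma 3.** Let $\nu$ be a log-concave probability density. Let $f$ be bounded, with $\int y^jf\,d\nu=0$ for $0\le j<m$. There is a finite signed measure $\gamma$ on $\mathbb R^2$ such that
$$f\nu=\int D_{y,h}\,d\gamma,\qquad\int D^+_{y,h}\,d|\gamma|\le C(\nu,m)\|f\|_\infty\,\nu.\tag{5}$$

*Proof.* The statement is invariant under translation. We may therefore choose $\zeta\in(0,1]$ with $\nu\ge\zeta\sup\nu$ on $[-\zeta,\zeta]$. Let $1/2\le\lambda\le1-1/(2m)$ and $|t|\le\zeta/(2m)$. Log-concavity gives
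$$\nu(\lambda y+t)\ge\nu(y)^\lambda\,\nu\big(t/(1-\lambda)\big)^{1-\lambda}\ge\zeta\nu(y).$$
Hence
$$\text{the image of }\nu\text{ under }y\mapsto\lambda y+t\text{ is at most }(2/\zeta)\,\nu.\tag{6}$$

*Step 1: contraction.* Put $\rho=f\nu$, and let $\rho_\lambda$ be its image under $y\mapsto\lambda y$. With $\lambda_j=1-j/(2m)$,
$$\rho=\int D_{y,-y/(2m)}\,\rho(dy)-\sum_{j=1}^m(-1)^j\binom mj\rho_{\lambda_j}.$$
By (6), the first term satisfies the domination in (5). It remains to represent $\rho_\lambda$ for $\lambda\in\{\lambda_1,\dots,\lambda_m\}$.

*Step 2: integration.* Let $F$ be the $m$-fold integral of $\rho$ from $-\infty$. By the moment conditions, each successive integral also vanishes at $+\infty$. A log-concave density has a nondecreasing hazard rate, so $\int_y^\infty\nu\le\nu(y)/\nu(0)$ for $y\ge0$, and similarly on the left. Integrating from the nearer tail $m$ times gives $|F|\le\|f\|_\infty\nu/\nu(0)^m$ almost everywhere. The function $F_\lambda(y)=\lambda^{m-1}F(y/\lambda)$ has $m$th derivative $\rho_\lambda$.

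*Step 3: averaging.* We use the identity behind Steklov means (DeVore and Lorentz, 1993). Let $\tau_h$ be translation by $h$, let $s=\zeta/(2m^3)$, and let $T$ be a sum of $m$ independent uniform variables on $[0,s]$. Averaging the translates of a derivative over $[0,a]$ gives the difference quotient $a^{-1}(\mathrm{Id}-\tau_a)$. Thus
$$\mathbb E\,\tau_{jT}\rho_\lambda=(js)^{-m}(\mathrm{Id}-\tau_{js})^mF_\lambda .$$
Expanding $(\mathrm{Id}-\tau_T)^m$ yields
$$\rho_\lambda=\mathbb E(\mathrm{Id}-\tau_T)^m\rho_\lambda-\sum_{j=1}^m(-1)^j\binom mj(js)^{-m}(\mathrm{Id}-\tau_{js})^mF_\lambda .$$
Since $(\mathrm{Id}-\tau_h)^mG=\int D_{y,h}G(y)\,dy$ for integrable $G$, this is a mixture of the required form. Every translation in it has length at most $m^2s=\zeta/(2m)$. Both $|\rho_\lambda|$ and $|F_\lambda|$ are at most $C\|f\|_\infty$ times the image of $\nu$ under $y\mapsto\lambda y$. The domination in (5) follows from (6). ∎

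**Lemma 4.** Let $\nu$ be a log-concave probability density. There is $c_0=c_0(\nu,K)>0$ with the following property. Suppose
$$f(\boldsymbol w,y)=\sum_ig_i(\boldsymbol w)f_i(y),\qquad g_i(\boldsymbol w)=\prod_{k\in B_i}g_{ik}(w_k),\qquad|g_{ik}|\le1,$$
where $\sum_i\|f_i\|_\infty\le c_0$ and $\int y^jf_i\,d\nu=0$ for $0\le j<\kappa(B_i)$. Then the kernel $(1+f)\nu$ has a coupling with values in $\mathcal V$.

*Proof.* We build one subpopulation for each $i$. Let $m=\kappa(B_i)$. Partitioning $B_i$ into $m$ free sets gives $g_i=G_1\cdots G_m$, where $|G_l|\le1$ and each $G_l$ depends on a free set. Take independent uniform variables $T_l$ on $[-1,1]$. Put $Z_l(\boldsymbol w)=1$ if $T_l\le G_l(\boldsymbol w)$, and $Z_l(\boldsymbol w)=-1$ otherwise. Then $\mathbb E\prod_lZ_l(\boldsymbol w)=g_i(\boldsymbol w)$.

Given $(y,h)$ and a sign $\sigma$, independently draw $(s_1,\dots,s_m)$ uniformly among the sign vectors with product $\sigma$. Define
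$$Y(\boldsymbol w)=y+\frac h2\sum_{l=1}^m\{1-s_lZ_l(\boldsymbol w)\}.$$
Each summand depends on a free set, so $Y(\cdot)\in\mathcal V$. The vector $(s_lZ_l(\boldsymbol w))_l$ equals $x\in\{-1,1\}^m$ with probability $2^{-m}\{1+\sigma g_i(\boldsymbol w)\prod_lx_l\}$. Hence $Y(\boldsymbol w)$ has law
$$2^{-m}\{D^+_{y,h}+\sigma g_i(\boldsymbol w)D_{y,h}\}.$$

Let $\gamma_i$ represent $f_i$ as in Lemma 3. Mix these surfaces with weight $2^m|\gamma_i|(dy,dh)$, taking $\sigma=d\gamma_i/d|\gamma_i|$. The resulting subpopulation has outcome measure $\beta_i+g_i(\boldsymbol w)f_i\nu$, where
$$\beta_i=\int D^+_{y,h}\,d|\gamma_i|\le C\|f_i\|_\infty\nu$$
does not depend on $\boldsymbol w$. Because $m\le K$, we can choose $c_0$ so that $\sum_i\beta_i\le\nu$.

Complete the population with constant surfaces whose values follow the measure $\nu-\sum_i\beta_i$. The total mass is one, and the outcome law at $\boldsymbol w$ is $\{1+f(\boldsymbol w,\cdot)\}\nu$. ∎

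## B Omitted proofs

### B.1 Proof of Proposition 1

*Part 1.* For any coupling, $e(\cdot)=Y(\cdot)-\mu$ is a coupling of $P^\circ$ with mean zero at each point. Therefore $\mathbb E\|H_1Y\|^2=\|H_1\mu\|^2+\mathbb E\|H_1e\|^2$, which gives both claims.

*Part 2.* Assign an independent uniform variable to each combination of groups of the factors in $S_1$. Generate $e(\boldsymbol w)$ by applying its quantile function to the variable assigned to $\boldsymbol w$. For $k\in S_1$ and fixed $\boldsymbol w_{-k}$, the integral $\mathbb E_ke$ is a sum of $q$ independent centered terms. Applying Cauchy–Schwarz within each group gives $\mathbb E\|\mathbb E_ke\|^2\le\mathbb E[e^2]/q$. Every free set omits some $k\in S_1$, so $\|e-H_1e\|^2\le\sum_{k\in S_1}\|\mathbb E_ke\|^2$.

*Part 3.* Pitowsky (1991) proved that the following problem is NP-complete: given a symmetric rational matrix $(a_{ij})_{i,j\le q}$, decide whether $a_{ij}=\mathbb E[X_iX_j]$ for some random vector $X\in\{0,1\}^q$.

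Extend the matrix by a zero row and column with index $0$, and give both factors the levels $0,\dots,q$. Let $P_{ij}$ put mass $a_{ii}-a_{ij}$ at $1$, mass $a_{jj}-a_{ij}$ at $-1$, and the rest at $0$. If these are not probabilities, no $X$ exists. If $X$ exists, then $Y(i,j)=X_i-X_j$, with $X_0=0$, is an additive coupling.

Conversely, if $L(P)=0$, compactness gives an additive coupling. It vanishes on the diagonal, so $Y(i,j)=X_i-X_j$ with $X_i=Y(i,0)\in\{0,1\}$. Its marginals give $\mathbb EX_i=a_{ii}$ and $\mathbb E[X_i(1-X_j)]=a_{ii}-a_{ij}$, as required. ∎

### B.2 Proof of Proposition 2

For a coupling $Y(\cdot)$, put $R=H_1Y$ and $A=Y-R=\sum_{B\text{ free}}\Pi_BY$. The surface $A$ is a signed sum of at most $3^K$ partial averages of $Y$. By Minkowski's inequality, $\{\mathbb E\,A(\boldsymbol w)^{4r}\}^{1/(4r)}\le3^Kb$.

Almost surely all the components $\Pi_BY$ lie in $L_{4r}(\pi)$. For $m\le r$, the function $A^m$ is thus a sum of square-integrable functions, each depending on a set with chromatic number at most $m$. Hence $H_mA^m=0$ and $\mathbb E\,\phi(\boldsymbol W,A(\boldsymbol W))=0$.

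Let $Z=1+|Y|+|A|$, so that $|R|\le Z$. Taylor's formula gives
$$|\phi(\boldsymbol w,Y)-\phi(\boldsymbol w,A)-\phi'(\boldsymbol w,Y)R|\le r^2g_\phi Z^{r-2}R^2\le r^2g_\phi Z^r|R|^{3/2}.$$
By Hölder's inequality, the last term has expectation at most
$$r^2\{\mathbb E[g_\phi^4Z^{4r}]\}^{1/4}(\mathbb E\|R\|^2)^{3/4}\le C_b\|g_\phi\|_4(\mathbb E\|R\|^2)^{3/4}.$$
Apply Cauchy–Schwarz to $\mathbb E[\phi'R]$, and let $\mathbb E\|R\|^2$ decrease to $L(P)$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

By Proposition 1, it suffices to bound $L^\circ=L(P^\circ)$. Constants depend only on $\nu$, $K$ and $\eta$, and we take $c<1$. Put $G_m=H_mt_m$ for $1\le m\le r$. Since $h_1(y)=y$, we have $G_1=0$ and $M=\sum_m\|G_m\|^2$. Since $H_m$ annihilates constants and has norm at most $3^K$ on $L_\infty$, we also have $\|G_m\|_\infty\le Cc$.

*Lower bound.* Assume $M>0$ and take $\phi=\sum_mG_m(\boldsymbol w)h_m(y)$. Its coefficient of $y^j$ is a combination of the $G_m$ with $m\ge j$, so $\phi\in\mathcal N$. Moreover,
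$$\mathbb E\,\phi(\boldsymbol W,e)=M,\qquad\mathbb E\,\phi'(\boldsymbol W,e)^2\le(1+c)M,\qquad\|g_\phi\|_4\le\|g_\phi\|_\infty^{1/2}\|g_\phi\|^{1/2}\le Cc^{1/2}M^{1/4}.$$
With $x=L^\circ/M$, Proposition 2 applied to $P^\circ$ gives $1\le\{(1+c)x\}^{1/2}+Cc^{1/2}x^{3/4}$. For small $c$ this forces $x\ge1-\eta$.

*Upper bound.* We remove the offending moments at cost close to $M$, and then apply Lemma 4 to what remains.

Let $O$ be the interior of the support of $\nu$, where $\nu$ is continuous and positive. The space $\mathcal D=\{v:v\nu\in C_c^\infty(O)\}$ is dense in $L_2(\nu)$. Approximate $p_0,\dots,p_{r-1}$ from $\mathcal D$, and multiply by the inverse of the matrix of inner products with these polynomials. This gives $v_1,\dots,v_r\in\mathcal D$ such that
$$\int v_mp_{l-1}\,d\nu=\mathbf 1\{m=l\}\quad(m,l\le r),\qquad\int\Big(\sum_mx_mv_m\Big)^2d\nu\le(1+\eta/2)\sum_mx_m^2\quad(x\in\mathbb R^r).$$
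The functions $u_m=-(v_m\nu)'/\nu$ are bounded. Integration by parts gives
$$\int u_m\,d\nu=0,\qquad\int h_lu_m\,d\nu=\mathbf 1\{m=l\}.\tag{7}$$
Define $\widetilde f=f-\sum_mG_m(\boldsymbol w)u_m(y)$ and $\widetilde P=(1+\widetilde f)\nu$. This is a probability kernel for small $c$.

Choose a representation $f=\sum_ig_if_i$ as in the definition of $\|f\|_\otimes$, where $g_i=\prod_kg_{ik}$. Because $\int f(\boldsymbol w,\cdot)\,d\nu=0$, we may center each $f_i$ and still have $\sum_i\|f_i\|_\infty\le2c$. With $a_{im}=\int h_mf_i\,d\nu$, we have $G_m=\sum_ia_{im}H_mg_i$. Consequently,
$$\widetilde f=\sum_i\sum_{B\subseteq[K]}(\Pi_Bg_i)\Big\{f_i-\sum_{m<\kappa(B)}a_{im}u_m\Big\}.$$
By (7), the function in braces is orthogonal to $1,h_1,\dots,h_{\kappa(B)-1}$, and hence to all polynomials of degree less than $\kappa(B)$. Its sup norm is at most $C\|f_i\|_\infty$. Also,
$$\Pi_Bg_i=\prod_{k\in B}(g_{ik}-\mathbb E_kg_{ik})\prod_{k\notin B}\mathbb E_kg_{ik}$$
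is a product over $B$ of functions bounded by one, times a constant of size at most $2^K$. For small $c$, Lemma 4 therefore gives a coupling of $\widetilde P$ in $\mathcal V$. If $M=0$, then $\widetilde P=P^\circ$, which proves attainment.

It remains to bound $d(P^\circ,\widetilde P)$. We use the Benamou–Brenier inequality (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1), in the manner of Peyre (2018). It states that if a weakly continuous curve of laws with finite second moments solves $\partial_t\rho_t+\partial_y(V_t\rho_t)=0$, then $W_2^2(\rho_0,\rho_1)\le\int_0^1\!\int V_t^2\,d\rho_t\,dt$.

For fixed $\boldsymbol w$, the linear interpolation $\rho_t$ between $P^\circ_{\boldsymbol w}$ and $\widetilde P_{\boldsymbol w}$ solves this equation with $V_t=-\nu\sum_mG_m(\boldsymbol w)v_m/\rho_t$. It also satisfies $\rho_t\ge(1-Cc)\nu$. Lemma 1 now gives
$$L^\circ\le d(P^\circ,\widetilde P)^2\le\frac{1+\eta/2}{1-Cc}\,M\le(1+\eta)M$$
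for small $c$. This proves Theorem 1.

*Corollary 1.* Each $h_m$ has degree $m$, and $H_mH_j=H_m$ for $j\le m$. Thus $M=0$ is equivalent to the stated conditions on the residual moments, and Theorem 1 gives the equivalence in part 1. Under these conditions the data have the same law as under a population satisfying the null, which gives the claim about tests. Part 2 holds because the sum in (2) is empty when $r=1$.

For part 3, take $f=t\,g(\boldsymbol w)u_m(y)$ with small $t\ne0$, where $g$ is a product of bounded, centered, nonzero functions of all $K$ factors. By (7), $\mu=0$, the first $m-1$ moments are constant, and $M=t^2\|g\|^2>0$. ∎

### B.4 Proof of Theorem 2

By Proposition 1 we may take $\mu=0$. The rest of the proof does not use the centering of $R$.

*Lower bound.* By Lemma 1, both $L(P^\varepsilon)^{1/2}/\varepsilon$ and $(\mathbb E R_{\mathcal T}^2)^{1/2}$ are 1-Lipschitz in $R\in L_2$. We may therefore assume that $R$ is bounded. For $\phi\in\mathcal N$, Proposition 2 gives $\mathbb E\,\phi(\boldsymbol W,A(\boldsymbol W))=0$, so
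$$\mathbb E\,\phi(\boldsymbol W,Y^\varepsilon(\boldsymbol W))=\varepsilon\,\mathbb E[\phi'(\boldsymbol W,A(\boldsymbol W))R(\boldsymbol W)]+O(\varepsilon^2).$$
Since $L(P^\varepsilon)\le\varepsilon^2\mathbb E\|R\|^2$, the last term in (1) is $O(\varepsilon^{3/2})$. Hence
$$\liminf_{\varepsilon\downarrow0}\frac{L(P^\varepsilon)^{1/2}}{\varepsilon}\ge\frac{|\mathbb E[\phi'(\boldsymbol W,A(\boldsymbol W))R(\boldsymbol W)]|}{\{\mathbb E\,\phi'(\boldsymbol W,A(\boldsymbol W))^2\}^{1/2}}.$$
The variables $\phi'(\boldsymbol W,A(\boldsymbol W))$ are dense in $\mathcal T$, so the supremum of the right side is $(\mathbb ER_{\mathcal T}^2)^{1/2}$.

*Upper bound.* Let $\mathcal H$ be the $L_2$ space of the law of $(\boldsymbol W,A(\boldsymbol W))$, and regard $\mathcal T$ as a subspace of it. Put $v(\boldsymbol w,y)=\mathbb E[R(\boldsymbol w)\mid A(\boldsymbol w)=y]$. The projection of $v$ on $\mathcal T$ is $R_{\mathcal T}$. Lemma 2 and dominated convergence in $\boldsymbol w$ give
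$$Q^\varepsilon_{\boldsymbol w}=Q^0_{\boldsymbol w}+\varepsilon v(\boldsymbol w,Q^0_{\boldsymbol w})+o(\varepsilon)\quad\text{in }L_2(\pi\otimes du).\tag{8}$$
Call $u\in\mathcal H$ *feasible* if there are kernels $\widetilde P^\varepsilon$ with $L(\widetilde P^\varepsilon)=0$ whose quantiles satisfy (8) with $u$ in place of $v$. For every feasible $u$, Lemma 1 gives
$$\limsup_{\varepsilon\downarrow0}L(P^\varepsilon)^{1/2}/\varepsilon\le\|v-u\|_{\mathcal H}.$$
It thus suffices to show that the closure of the feasible directions contains $\mathcal T^\perp$.

*Case (C1).* For bounded measurable $X:\mathcal V\to\mathcal V$, the surface $A+\varepsilon X(A)$ lies in $\mathcal V$. By Lemma 2, the function
$$u_X(\boldsymbol w,y)=\mathbb E[X(A)(\boldsymbol w)\mid A(\boldsymbol w)=y]$$
is feasible. These functions form a linear space, so we need only show that any $u\in\mathcal H$ orthogonal to all of them lies in $\mathcal T$.

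Let $O\subseteq\mathcal V$ be the open set in the definition of regularity. Taking $X$ to be an indicator times a fixed vector shows that, for Lebesgue-almost every $a\in O$,
$$\sum_{\boldsymbol w}\pi(\boldsymbol w)\,u(\boldsymbol w,a(\boldsymbol w))\,z(\boldsymbol w)=0\qquad\text{for all }z\in\mathcal V.\tag{9}$$
The set $O_{\boldsymbol w}=\{a(\boldsymbol w):a\in O\}$ is an open interval, and the density of $A(\boldsymbol w)$ is locally bounded away from zero on it. Hence $u(\boldsymbol w,\cdot)$ is locally integrable there, and (9) holds in the sense of distributions.

We now use the elimination argument familiar from the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973). Fix a cell $\boldsymbol w$. For each of the $N-1$ other cells $\boldsymbol w'$, choose a factor $k$ with $w_k\ne w'_k$. The indicator of level $w_k$ lies in $\mathcal V$, because singletons are free. It equals one at $\boldsymbol w$ and zero at $\boldsymbol w'$. Differentiate (9), with $z=1$, once in each of these $N-1$ directions. All terms vanish except the one at $\boldsymbol w$, which gives $\partial_y^{N-1}u(\boldsymbol w,\cdot)=0$ on $O_{\boldsymbol w}$.

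Thus $u(\boldsymbol w,y)=\sum_{m\ge1}g_m(\boldsymbol w)y^{m-1}$ is a polynomial in $y$, and (9) extends to every $a\in\mathcal V$. Take $z=a$ and separate the homogeneous parts to obtain $\langle g_m,a^m\rangle=0$ in $L_2(\pi)$. By polarization, $g_m$ is orthogonal to every product of $m$ elements of $\mathcal V$. Such products include the indicator of any value of $\boldsymbol W_B$ with $\kappa(B)\le m$, and these indicators span $\ker H_m$. Therefore $g_m=H_mg_m$, which is zero for $m>r$. Hence $u\in\mathcal T$.

*Case (C2).* Now $\mathcal H=L_2(\pi)\otimes L_2(\nu)$. Let $\mathcal Q_B$ be the space of polynomials of degree at most $\kappa(B)-2$, which is $\{0\}$ when $B$ is free. Then
$$\mathcal T=\bigoplus_B\operatorname{range}(\Pi_B)\otimes\mathcal Q_B .$$
Let $O$ be the open interval in the definition of regularity, and define $\mathcal D$ as in Section B.3. Since $\mathcal D$ is dense and $\mathcal Q_B$ is finite dimensional, $\mathcal D\cap\mathcal Q_B^\perp$ is dense in $\mathcal Q_B^\perp$. A dense subset of $\mathcal T^\perp$ therefore consists of the finite sums $u=\sum_ig_i(\boldsymbol w)v_i(y)$, where $g_i$ is a product over $k\in B_i$ of bounded centered functions and $v_i\in\mathcal D\cap\mathcal Q_{B_i}^\perp$.

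For such $u$, let $\widetilde P^\varepsilon$ have densities $\nu-\varepsilon\partial_y(u\nu)$. Choose a compact interval $O_0\subset O$ containing the supports of all $v_i$. Let $\nu_0$ be the uniform density on $O_0$, and choose $\theta>0$ with $\theta\nu_0\le\nu$. Then
$$\widetilde P^\varepsilon=(\nu-\theta\nu_0)+\theta\Big\{1-\varepsilon\sum_ig_i\frac{(v_i\nu)'}{\theta\nu_0}\Big\}\nu_0 .$$
By integration by parts, $(v_i\nu)'$ annihilates polynomials of degree less than $\kappa(B_i)$. For small $\varepsilon$, Lemma 4 applied to $\nu_0$ realizes the second part by surfaces in $\mathcal V$. Constant surfaces realize the first. Hence $L(\widetilde P^\varepsilon)=0$.

Finally, let $F$ be the distribution function of $\nu$. The quantiles of $\widetilde P^\varepsilon$ satisfy
$$F(\widetilde Q^\varepsilon_{\boldsymbol w})-F(Q^0)=\varepsilon\,u(\boldsymbol w,\widetilde Q^\varepsilon_{\boldsymbol w})\,\nu(\widetilde Q^\varepsilon_{\boldsymbol w}).$$
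The two quantiles agree unless both lie in $O_0$. On $O_0$, the density $\nu$ is bounded away from zero, and $\nu$ and the $v_i$ are uniformly continuous. The mean value theorem gives $\widetilde Q^\varepsilon_{\boldsymbol w}=Q^0+\varepsilon u(\boldsymbol w,Q^0)+o(\varepsilon)$ uniformly. Thus $u$ is feasible. ∎

### B.5 Proofs of Propositions 3 and 4

The matrix $\Sigma$ is nonsingular because the conditional laws have densities. Proposition 2 gives
$$M_*^{1/2}\le(L^\circ)^{1/2}\{1+C_*(L^\circ)^{1/4}\}.$$
If $L^\circ\le M_*$, replacing $(L^\circ)^{1/4}$ by $M_*^{1/4}$ yields $\ell\le L$. If $L^\circ>M_*$, this inequality is immediate.

In the setting of Theorem 1, every $\phi\in\mathcal N$ can be written as $\sum_mg_mh_m$ with $H_mg_m=g_m$. Then $\mathbb E\,\phi=\sum_m\langle g_m,H_mt_m\rangle$, and $\mathbb E\,\phi'^2$ lies within a factor $1\pm\|f\|_\infty$ of $\sum_m\|g_m\|^2$. Hence $M_*=\{1+o(1)\}M$.

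In the setting of Theorem 2, the Taylor expansion of Section B.4, applied to a basis of $\mathcal N$, gives $M_*=\varepsilon^2\mathbb ER_{\mathcal T}^2+o(\varepsilon^2)$. In both settings $M_*\to0$ and $C_*$ stays bounded. Proposition 3 follows from (3) and (4).

If $\vartheta\in\mathcal B_n$, the true law is among those considered in the procedure. Coverage follows from Propositions 1 and 3.

For the rate, use a basis of $\mathcal N$ made of powers of $y$ times products of centered level indicators. Near the true law, $z$, $\Sigma$, $H_1\mu$ and $\mathsf{Var}(Y)$ are smooth functions of $\vartheta$. It follows that $\|H_1\mu\|$, $M_*^{1/2}=|\Sigma^{-1/2}z|$ and $C_*$ are locally Lipschitz in $\vartheta$. The map $(x,C_*)\mapsto x/(1+C_*\sqrt x)$ is Lipschitz on bounded subsets of $[0,\infty)^2$. Therefore $s=\{\ell/\mathsf{Var}(Y)\}^{1/2}$ is locally Lipschitz.

The box has diameter $O_{\mathbb P}(n^{-1/2})$. On the coverage event,
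$$0\le s^2-\widehat\xi_-\le2s\big(s-\widehat\xi_-^{1/2}\big)=O_{\mathbb P}(s/\sqrt n).\qquad∎$$

### B.6 Proof of Proposition 5

In any coupling, the individual contrast $I$ is an integer, and its conditional mean given the original and redrawn factors is $I_\mu$. Since $\psi$ is convex, $\mathbb E[I^2]=\mathbb E\,\psi(I)\ge\mathbb E\,\psi(I_\mu)$. This gives the lower bound.

For the upper bound, fix the redrawn levels $(w_k',w_l')$ and suppress the other factors in the notation. Put
$$a_1(\boldsymbol w)=\mu(w_k,w_l')-\mu(w_k',w_l'),\qquad a_2(\boldsymbol w)=\mu(w_k',w_l),$$
so that $\mu-a_1-a_2=I_\mu$. As in systematic sampling (Madow, 1949), take $T$ uniform on $(0,1)$ and define
$$A=\lfloor a_1+T\rfloor+\lceil a_2-T\rceil .$$
The first term does not involve $w_l$ and the second does not involve $w_k$, so $A\in\mathcal V$.

An integer-valued variable that has mean $x$ and lies in $(x-1,x+1)$ has the law of $\lfloor x+T\rfloor$, and its second moment is $\psi(x)$. Thus $A(\boldsymbol w)$ has the law of $\lfloor a_1+a_2+T\rfloor$, while $P_{\boldsymbol w}$ is the law of $\lfloor\mu+T\rfloor$. The same fact applies to the difference of these two variables. By Lemma 1,
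$$L(P)\le\mathbb E\big\|\lfloor\mu+T\rfloor-\lfloor a_1+a_2+T\rfloor\big\|^2=\int\psi(I_\mu)\,d\pi .$$
Averaging over $(w_k',w_l')$ completes the proof. ∎
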